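\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Sharp perturbation bounds for monotone Gibbs samplers without spatial mixing}
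\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much error can the updates of a Gibbs sampler carry before its stationary distribution moves? Lin, Smith and Zhao bounded the stationary error by an entropy factorization constant times the sum of the squared local errors $\eps_x^2$. At high temperature this allows errors of order $\tau^{-1/2}$, where $\tau$ is the relaxation time. For monotone spin systems we remove the factorization hypothesis and determine the worst case. Over all approximate conditionals with field errors at most $\eps_x$, compatible or not, the largest relative entropy of the stationary distribution is, to leading order, half the variance of $\sum_x\eps_x\sigma(x)$ under the target. The relaxation time enters only through its logarithm, in the remainder and in a smallness condition. For the Ising model on an $L\times L$ box with plus boundary, this identifies the tolerable error up to logarithmic factors: it is $L^{-15/8}$ at the critical temperature and $L^{-1}$ at every lower temperature. In the latter case the factorization bound requires errors below about $L^{-2}$, and the $\tau^{-1/2}$ rule requires errors below about $L^{-3/2}$.
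\end{abstract}

\section{Introduction}

A Gibbs sampler is often run with conditional probabilities that are only estimated, for instance from a subsample of the data. Better estimates cost more, so one wants to know how accurate they have to be. Write $K$ for the exact kernel and $\mu$ for its target, and write $\widetilde K$ and $\widetilde\mu$ for the implemented kernel and its invariant distribution. General perturbation theory keeps $\widetilde\mu$ close to $\mu$ when the one-step error is small compared with the inverse of the mixing time.

Lin, Smith and Zhao \cite{LSZ} proved that much larger errors are harmless when $\mu$ satisfies approximate tensorization of entropy with a bounded constant $C_{\mathrm{AT}}$. Consider $n$ spins with values $\pm1$, updated at uniformly random sites, and suppose that the field used to update site $x$ is wrong by at most $\eps_x$. Their results give
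\begin{equation}\label{eq:LSZ}
\dKL(\widetilde\mu,\mu)\le\frac{C_{\mathrm{AT}}}2\sum_x\eps_x^2 .
\end{equation}
Their Theorem~3.1 concerns errors that come from changing the potentials. Their Theorem~3.2 allows approximate conditionals that belong to no joint distribution. For small errors one can replace $C_{\mathrm{AT}}$, up to a constant factor, by the smaller quantity $\tau/n$, where $\tau$ is the relaxation time of $K$ (Proposition~\ref{prop:gap}). Errors of size $o(\tau^{-1/2})$ are therefore always tolerable.

Away from high temperature, both bounds lose a power of $n$. Take the low-temperature Ising model on an $L\times L$ box with plus boundary. Large droplets of minus spins shrink slowly, and as a result $C_{\mathrm{AT}}\gtrsim L^2$ and $\tau\gtrsim L^3$ up to logarithms \cite{BM}. Yet such droplets are rare, and the magnetization has fluctuations of order $L$, as it does for independent spins. An external field must be of order $1/L$ to have a visible effect. The question is whether some other error of the same size does more damage. A general error may depend on the whole configuration, may destroy reversibility, and may push along the slowest modes of the chain.

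We show that for monotone systems no error is worse, to leading order, than an external field. Put
\[
S(\sigma)=\sum_x\eps_x\sigma(x),
\]
and let $s\ge\max_x\eps_x$ be a scale on which $S$ concentrates, in the sense that $\mu(e^{|S-\mu(S)|/s})\le2$. Our main result, Theorem~\ref{thm:main}, says that
\begin{equation}\label{eq:intro}
\sup_{\widetilde K}\sqrt{2\,\dKL(\widetilde\mu,\mu)}=\sqrt{\Var_\mu(S)}+O(s^2\ell^4)
\qquad\text{whenever } s\ell^2\le c .
\end{equation}
The supremum runs over all samplers with field errors at most $\eps_x$, the constants are universal, and $\ell$ is essentially $\log(\tau/s)$. We assume the FKG lattice condition. We do not assume spatial mixing, entropy factorization, bounded degree or locality of the errors, and we allow hard constraints. When the errors come from changing the potentials, \eqref{eq:intro} holds without the factor $\ell$ (Theorem~\ref{thm:static}).

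The leading term $\frac12\Var_\mu(S)$ for the relative entropy never exceeds the right side of \eqref{eq:LSZ}, and it can be smaller by a power of $n$. In the example above, Theorem~\ref{thm:box} shows that the tolerable error is $L^{-1}$ up to logarithms. At the critical temperature it is $L^{-15/8}$ up to logarithms. Since only $\log\tau$ matters, crude mixing bounds are enough to obtain these exact exponents.

The proof has three steps. We first construct a symmetric, positivity-preserving semigroup that transports discrete gradients along the exact chain. This shows that the external field is extremal to first order. We then show that the linear response operator is a contraction on $L^q$ for $q\approx\log\tau$, once the errors are switched off where $S$ is atypical. This controls all higher orders. Finally, stochastic domination shows that switching those errors back on has a negligible effect.

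The results of \cite{LSZ} remain more general in other respects: they allow arbitrary finite spins, block updates, and errors that are small only on average. All the applications of their two general theorems are to ferromagnetic Ising models, which are monotone. Without monotonicity \eqref{eq:intro} is false (Remark~\ref{rem:snake}). We do not know whether the factor $\ell$ can be removed.

\subsection{Related Work}

Bounds of the form ``mixing time times one-step error'' appear in \cite{Mit,RS}, among many other places. The square-root scale for graphical models was found by Lin, Liu and Smith \cite{LLS} and developed in \cite{LSZ}, which is the closest work to ours. Takabatake and Akaho \cite{TA} study samplers with incompatible conditionals by related entropy methods. The fact that a spectral gap alone gives square-root behavior is in the spirit of the transport-information inequalities of \cite{GLWY}. We include Proposition~\ref{prop:gap} only as a benchmark.

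Our gradient semigroup is a discrete analogue of the Witten Laplacian on one-forms used by Helffer and Sj\"ostrand \cite{HS}. Its positivity is well known for continuous ferromagnetic spins; see \cite{BG} for a discussion and a conservative version. Discrete Witten Laplacians appear in \cite{DiG}, and intertwinings for birth--death chains in \cite{CJ}. We are not aware of an earlier version for monotone spin flips that is both symmetric and positivity preserving. The comparison inequalities of Lemma~\ref{lem:order} go back to \cite{FKG,Hol}, and dominating a Lipschitz function by a linear one is Newman's idea \cite{New}. Our $L^q$ estimate uses the Littlewood--Paley method of Meyer \cite{Mey} and a stopping argument of Garsia \cite{Gar}.

For the Ising model we use the correlation inequality of Ding, Song and Sun \cite{DSS}. Bauerschmidt and Dagallier \cite{BD} used it to bound the log-Sobolev constant by an exponential of the integrated susceptibility; our bounds involve the susceptibility itself. The mixing estimates we need come from \cite{LS,LMST}. Ganguly and Gheissari \cite{GG} recently obtained polynomial mixing with plus boundary, which affects only the powers of logarithms below. Concentration inequalities at sufficiently low temperature appear in \cite{CCKR}.

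\subsection{Structure of Paper}

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:main} proves the two general bounds. Section~\ref{sec:examples} applies them to the square box and to image restoration, and compares them with earlier bounds. Two auxiliary proofs are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic probability notation}

Let $\mu$ be a probability measure with finite support $\Omega$. For a probability measure $\nu=f\mu$, set
\[
\dKL(\nu,\mu)=\mu(f\log f),\qquad
\dH^2(\nu,\mu)=\mu\bigl((\sqrt f-1)^2\bigr),\qquad
d_{\chi^2}(\nu,\mu)=\Var_\mu(f).
\]
Since $\dTV^2\le\dH^2\le\dKL\le d_{\chi^2}$, our upper bounds also control the Hellinger and total variation distances. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$ and $\bar g=g-\mu(g)$. A function is \emph{centered} if its $\mu$-mean is zero. We put
\[
\mu_*=\min_{\sigma\in\Omega}\mu(\sigma),\qquad \Lambda=1+\log(1/\mu_*).
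\]
For a Markov kernel $K'$ on $\Omega$, let $K'^*g$ be the density of $(g\mu)K'$ with respect to $\mu$. The operator $K'^*$ preserves means and is a contraction on $L^1(\mu)$. The letters $c,C$ denote positive constants that may change from line to line. In Section~\ref{sec:main} they are universal.

\subsection{Notation for Spin Systems}

From now on $\Omega\subseteq\{-1,+1\}^V$ for a finite set $V$. A \emph{move} is a pair $m=(m^-,m^+)$ of elements of $\Omega$ that differ only at one site $x(m)$, where $m^\pm$ has spin $\pm1$. Let
\[
a_m=\frac{\mu(m^+)}{\mu(m^-)+\mu(m^+)} .
\]
Fix scan probabilities $p_x>0$ with sum one. The Gibbs sampler $K$ picks a site $x$ with probability $p_x$. If the current state is an endpoint of a move $m$ with $x(m)=x$, the next state is $m^+$ with probability $a_m$ and $m^-$ otherwise. If there is no such move, the state does not change. The conductance of a move is
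\begin{equation}\label{eq:Q}
Q(m)=p_{x(m)}\,\mu(m^-)\,a_m=p_{x(m)}\,\mu(m^+)\,(1-a_m).
\end{equation}
Functions on moves carry the inner product $\langle\omega,\omega'\rangle_Q=\sum_mQ(m)\omega(m)\omega'(m)$, with norm $\|\cdot\|_Q$. The gradient and its adjoint are
\[
\nabla g(m)=g(m^+)-g(m^-),\qquad
\nabla^*\omega(\sigma)=\frac1{\mu(\sigma)}\Bigl(\sum_{m^+=\sigma}Q(m)\omega(m)-\sum_{m^-=\sigma}Q(m)\omega(m)\Bigr).
\]
Thus $I-K=\nabla^*\nabla$. We call $g$ \emph{increasing} if $\nabla g\ge0$.

The kernel $K$ will always be irreducible. Its relaxation time $\tau$ is the inverse of the smallest nonzero eigenvalue of $I-K$. Since $K$ is an average of orthogonal projections, $\tau\ge1$. Define
\[
P_t=e^{-t(I-K)},\qquad Gg=\int_0^\infty P_t\bar g\,dt ,
\]
so that $Gg$ is the centered solution of $(I-K)Gg=\bar g$. For centered $g$ and $q\ge2$ we have $\|P_tg\|_q\le\min\{1,\mu_*^{-1/2}e^{-t/\tau}\}\|g\|_q$. Integrating gives
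\begin{equation}\label{eq:green}
\|Gg\|_q\le\tau\Lambda\,\|g\|_q .
\end{equation}

\subsection{Perturbed Gibbs samplers}

Fix error levels $\eps_x\ge0$, and define
\[
S(\sigma)=\sum_{x\in V}\eps_x\sigma(x),\qquad \mu_t\propto e^{tS}\mu\quad(t\in\mathbb R).
\]
A kernel $\widetilde K$ is \emph{admissible} if it is obtained from $K$ by replacing each $a_m$ with a number $\widetilde a_m\in(0,1)$ such that
\begin{equation}\label{eq:adm}
|\logit\widetilde a_m-\logit a_m|\le2\eps_{x(m)}=\nabla S(m),
\end{equation}
where $\logit a=\log(a/(1-a))$. No relation between the errors at different moves is required. An admissible kernel is irreducible, and we write $\widetilde\mu$ for its invariant distribution. The Gibbs samplers for $\mu_1$ and $\mu_{-1}$ are admissible, and they use the largest and the smallest permitted $\widetilde a_m$.

To describe how $\widetilde K$ acts on densities, put
\[
F(m)=\frac{\widetilde a_m-a_m}{a_m(1-a_m)},\qquad
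\widehat g(m)=(1-a_m)\,g(m^-)+a_m\,g(m^+).
\]
Starting from $g\mu$, the net mass that one step of $\widetilde K$ sends from $m^-$ to $m^+$ is
\[
Q(m)\Bigl(g(m^-)\frac{\widetilde a_m}{a_m}-g(m^+)\frac{1-\widetilde a_m}{1-a_m}\Bigr)
=Q(m)\bigl(F\widehat g-\nabla g\bigr)(m).
\]
Consequently
\begin{equation}\label{eq:density}
(I-\widetilde K^*)g=(I-K)g-\nabla^*(F\widehat g).
\end{equation}
If $y=\logit\widetilde a_m-\logit a_m$, then $F(m)=(e^y-1)/(1-a_m+a_me^y)$. Hence
\begin{equation}\label{eq:F}
|F(m)|\le e^{|y|}-1\le e^{2\eps_{x(m)}}\,\nabla S(m).
\end{equation}

\section{Main Results}\label{sec:main}

Section~\ref{sec:setup} states the assumptions and constructs the gradient semigroup. Section~\ref{sec:static} treats perturbations of the potentials, for which the mixing speed plays no role. Section~\ref{sec:updates} treats all admissible kernels.

\subsection{Setup}\label{sec:setup}

\begin{assumption}[Monotonicity]\label{ass:mono}
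For all $\sigma,\sigma'\in\{-1,+1\}^V$,
\[
\mu(\sigma\vee\sigma')\,\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\,\mu(\sigma').
\]
The support $\Omega$ has at least two points and is connected by moves.
\end{assumption}

This holds for ferromagnetic Ising models on any graph, at any temperature and with any fields. It also holds for random-cluster models with cluster weight at least one, and for hard-core models on bipartite graphs after the spins on one side are reversed. If it holds for $\mu$, then it holds for every $\mu_t$.

\begin{assumption}[Scale of the errors]\label{ass:scale}
The number $s\in(0,1]$ satisfies
\[
\max_x\eps_x\le s\qquad\text{and}\qquad\mu\bigl(e^{|\bar S|/s}\bigr)\le2 .
\]
\end{assumption}

Assumption~\ref{ass:scale} concerns a single linear statistic under the exact target. It implies $\Var_\mu(S)\le2s^2$.

\begin{lemma}\label{lem:hodge}
Under Assumption~\ref{ass:mono}, there is an operator $A$ on functions of moves, self-adjoint for $\langle\cdot,\cdot\rangle_Q$, such that for all $t\ge0$:
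\begin{enumerate}
\item[(i)] $\nabla P_t=e^{-tA}\nabla$ and $P_t\nabla^*=\nabla^*e^{-tA}$;
\item[(ii)] the matrix $e^{-tA}$ has nonnegative entries;
\item[(iii)] $\|e^{-tA}\omega\|_Q\le e^{-t/\tau}\|\omega\|_Q$ for all $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{square} is a set of four points of $\Omega$ that agree outside two sites. Label its corners $00,10,01,11$, where $1$ stands for spin $+1$, and write $\mu_{00},\dots,\mu_{11}$ for their masses. Label its moves
\[
1:00\to10,\qquad 2:00\to01,\qquad 3:10\to11,\qquad 4:01\to11 .
\]
Assumption~\ref{ass:mono} gives $a_1\le a_4$ and $a_2\le a_3$. By \eqref{eq:Q},
\[
\frac{Q_2}{\mu_{00}}\le\frac{Q_3}{\mu_{10}},\qquad
\frac{Q_1}{\mu_{00}}\le\frac{Q_4}{\mu_{01}},\qquad
\frac{Q_4}{\mu_{11}}\le\frac{Q_1}{\mu_{10}},\qquad
\frac{Q_3}{\mu_{11}}\le\frac{Q_2}{\mu_{01}} .
\]
Multiplying these by $Q_1,Q_2,Q_3,Q_4$ respectively, we obtain
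\begin{equation}\label{eq:weight}
w:=\max\Bigl\{\frac{Q_1Q_2}{\mu_{00}},\frac{Q_3Q_4}{\mu_{11}}\Bigr\}
\le\min\Bigl\{\frac{Q_1Q_3}{\mu_{10}},\frac{Q_2Q_4}{\mu_{01}}\Bigr\}.
\end{equation}
Give each square its weight $w$, and let $A$ be the self-adjoint operator with quadratic form
\[
\langle\omega,A\omega\rangle_Q=\|\nabla^*\omega\|_2^2+\sum_{\text{squares}}w\,(\omega_1+\omega_3-\omega_2-\omega_4)^2 .
\]
The expression $\omega_1+\omega_3-\omega_2-\omega_4$ vanishes when $\omega$ is a gradient. Hence $A\nabla=\nabla\nabla^*\nabla=\nabla(I-K)$. Exponentiating and taking adjoints proves (i).

For (ii), it suffices to show that $\langle\one_m,A\one_{m'}\rangle_Q\le0$ for $m\ne m'$. Two distinct moves lie in at most one common square. If they do lie in one, the entry is given by the following table:
\[
\begin{array}{c|c|c|c|c}
\{1,2\}&\{3,4\}&\{1,3\}&\{2,4\}&\{1,4\},\ \{2,3\}\\ \hline
\rule{0pt}{3ex}\frac{Q_1Q_2}{\mu_{00}}-w&\frac{Q_3Q_4}{\mu_{11}}-w&w-\frac{Q_1Q_3}{\mu_{10}}&w-\frac{Q_2Q_4}{\mu_{01}}&-w
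\end{array}
\]
All these entries are nonpositive by \eqref{eq:weight}. Now suppose that $m,m'$ lie in no common square. Because $\Omega$ is closed under $\vee$ and $\wedge$, they cannot have the same lower endpoint or the same upper endpoint. So either they are disjoint and the entry is zero, or the upper endpoint $\sigma$ of one is the lower endpoint of the other and the entry is $-Q(m)Q(m')/\mu(\sigma)$.

For (iii), apply the Perron--Frobenius theorem to $\alpha I-A$ with $\alpha$ large. It shows that the smallest eigenvalue $\lambda$ of $A$ has a nonzero eigenvector $\omega\ge0$. With $M(\sigma)=\sum_x\sigma(x)$, we have $\mu(M\,\nabla^*\omega)=\langle\nabla M,\omega\rangle_Q>0$. Thus $\nabla^*\omega$ is nonzero. It is centered, and $(I-K)\nabla^*\omega=\nabla^*A\omega=\lambda\nabla^*\omega$. Therefore $\lambda\ge1/\tau$.
\end{proof}

Two classical comparison inequalities follow in the form we need.

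\begin{lemma}\label{lem:order}
Suppose that Assumption~\ref{ass:mono} holds and that $u,v$ are increasing. Then $\Cov_\mu(u,v)\ge0$. Moreover, for every admissible kernel,
\[
\mu_{-1}(u)\le\widetilde\mu(u)\le\mu_1(u).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hodge}, $\nabla Gu=\int_0^\infty e^{-tA}\nabla u\,dt\ge0$. Hence $\Cov_\mu(u,v)=\langle\nabla Gu,\nabla v\rangle_Q\ge0$.

Let $K_1$ be the Gibbs sampler for $\mu_1$. The same observation, applied to $\mu_1$, gives an increasing $\psi$ with $(I-K_1)\psi=u-\mu_1(u)$. At every move, $K_1$ chooses $m^+$ with probability at least $\widetilde a_m$, so $\widetilde K\psi\le K_1\psi$. By invariance,
\[
\widetilde\mu(u)-\mu_1(u)=\widetilde\mu(\widetilde K\psi-K_1\psi)\le0 .
\]
The lower bound is proved in the same way.
\end{proof}

\subsection{Perturbing the Stationary Measure}\label{sec:static}

We begin with an expansion for small tilts, which does not use monotonicity.

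\begin{lemma}\label{lem:tilt}
Let $\nu\propto e^g\mu$, and suppose that $\mu(e^{|\bar g|/s})\le8$ for some $0<s\le1/4$. Then
\[
\Bigl|\sqrt{2\,\dKL(\nu,\mu)}-\sqrt{\Var_\mu(g)}\Bigr|\le Cs^2 .
\]
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $\psi(t)=\log\mu(e^{t\bar g})$, $z_t=e^{(t\bar g-\psi(t))/2}$ and $\nu_t=z_t^2\mu$. Jensen's inequality gives $0\le\psi(t)\le s\log8$. So $|z_t-1|\le ye^y$ with $y=(|\bar g|+3s)/2$. The hypothesis now gives $\|\bar g\|_4\le Cs$ and $\|z_t-1\|_4\le Cs$. It follows that
\[
\|(z_t-1)\bar g\|_2\le Cs^2,\qquad |\nu_t(\bar g)|=|\mu((z_t^2-1)\bar g)|\le Cs^2 .
\]
Hence $\sqrt{\Var_{\nu_t}(g)}=\|z_t(\bar g-\nu_t(\bar g))\|_2$ is within $Cs^2$ of $\|\bar g\|_2$. To finish, use
\[
2\,\dKL(\nu,\mu)=2\bigl(\psi'(1)-\psi(1)\bigr)=\int_0^12t\,\Var_{\nu_t}(g)\,dt .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:static}
Suppose that Assumption~\ref{ass:mono} holds. Let $\nu\propto e^g\mu$, where $|\nabla g|\le\nabla S$. Then
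\begin{equation}\label{eq:mgf}
\mu(e^{t\bar g})\le\mu(e^{t\bar S})\,\mu(e^{-t\bar S}),\qquad t\in\mathbb R,
\end{equation}
and
\begin{equation}\label{eq:static}
\dKL(\nu,\mu)\le\log\mu(e^{2\bar S})+\log\mu(e^{-2\bar S}).
\end{equation}
If Assumption~\ref{ass:scale} also holds, with $s\le1/4$, then
\begin{equation}\label{eq:staticsharp}
\sqrt{2\,\dKL(\nu,\mu)}\le\sqrt{\Var_\mu(S)}+Cs^2 .
\end{equation}
For $g=S$, the left side of \eqref{eq:staticsharp} is at least $\sqrt{\Var_\mu(S)}-Cs^2$.
\end{theorem}

\begin{proof}
The functions $u=(\bar S+\bar g)/2$ and $v=(\bar S-\bar g)/2$ are increasing and centered. For $t\ge0$, Lemma~\ref{lem:order} and Jensen's inequality give
\begin{align*}
\mu(e^{t\bar g})&=\mu(e^{tu}e^{-tv})\le\mu(e^{tu})\,\mu(e^{-tv}),\\
\mu(e^{t\bar S})&\ge\mu(e^{tu})\,\mu(e^{tv})\ge\mu(e^{tu}),\\
\mu(e^{-t\bar S})&\ge\mu(e^{-tu})\,\mu(e^{-tv})\ge\mu(e^{-tv}).
\end{align*}
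This proves \eqref{eq:mgf} for $t\ge0$. For $t<0$, replace $g$ by $-g$. The density $f=\nu/\mu$ satisfies $f\le e^{\bar g}$, so $\dKL(\nu,\mu)\le\log\mu(f^2)\le\log\mu(e^{2\bar g})$. This gives \eqref{eq:static}.

Under Assumption~\ref{ass:scale}, \eqref{eq:mgf} with $t=\pm1/s$ gives $\mu(e^{|\bar g|/s})\le8$. Also $\Var_\mu(S)-\Var_\mu(g)=4\Cov_\mu(u,v)\ge0$. The last two claims follow from Lemma~\ref{lem:tilt}.
\end{proof}

A \emph{ferromagnetic Ising measure} has the form
\[
\mu(\sigma)\propto\exp\Bigl(\sum_{\{x,y\}}J_{xy}\sigma(x)\sigma(y)+\sum_xh_x\sigma(x)\Bigr),\qquad J_{xy}\ge0,\quad h_x\in\mathbb R .
\]
Write $\langle\cdot\rangle_0$ for the expectation with the same couplings and no field. The zero-field susceptibility is $\chi=\max_x\sum_y\langle\sigma(x)\sigma(y)\rangle_0\ge1$.

\begin{corollary}\label{cor:ising}
Let $\mu$ be a ferromagnetic Ising measure, and put $\eta^2=\chi\sum_x\eps_x^2$. Then $\Var_\mu(S)\le\eta^2$, and Assumption~\ref{ass:scale} holds for every $s\in(0,1]$ with $s\ge2\eta$. If $|\nabla g|\le\nabla S$ and $\nu\propto e^g\mu$, then
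\begin{equation}\label{eq:isingstatic}
\mu(e^{t\bar g})\le e^{t^2\eta^2}\quad(t\in\mathbb R),\qquad \dKL(\nu,\mu)\le4\eta^2 .
\end{equation}
\end{corollary}

\begin{proof}
By \cite[Corollary~1.3]{DSS}, the covariance of $\sigma(x)$ and $\sigma(y)$ is at most $\langle\sigma(x)\sigma(y)\rangle_0$ for every external field. So $\Var_{\mu_t}(S)\le\eta^2$ for all $t$, and integrating twice gives $\mu(e^{t\bar S})\le e^{t^2\eta^2/2}$. Theorem~\ref{thm:static} now gives \eqref{eq:isingstatic}. For $s\ge2\eta$, we have $\eps_x\le\eta\le s$ and $\mu(e^{|\bar S|/s})\le\mu(e^{2|\bar S|/s})^{1/2}\le(2\sqrt e)^{1/2}\le2$.
\end{proof}

In the setting of \cite[Theorem~3.1]{LSZ}, $g=\sum_\phi g_\phi$ and $\delta_\phi=\frac12\osc(g_\phi)$. Each factor $\phi$ involves at most $\kappa$ sites, and each site belongs to at most $\Delta$ factors. Take $\eps_x$ to be the sum of $\delta_\phi$ over the factors containing $x$. Then \eqref{eq:isingstatic} and Cauchy--Schwarz give
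\[
\dKL(\nu,\mu)\le4\chi\Delta\kappa\sum_\phi\delta_\phi^2 ,
\]
which is their bound with $8\chi$ in place of $C_{\mathrm{AT}}$.

\subsection{Perturbing the Updates}\label{sec:updates}

For a general admissible kernel we have no usable formula for $\widetilde\mu$. By \eqref{eq:density}, its density solves the equation $f=1+G\nabla^*(F\widehat f\,)$. The next lemma estimates the operator in this equation. The important feature of part (ii) is the exponent $1/q$ on the relaxation time.

\begin{lemma}\label{lem:poisson}
Suppose that Assumption~\ref{ass:mono} holds. Let $U$ be increasing, let $\omega$ be a function on moves, and put $h=G\nabla^*\omega$.
\begin{enumerate}
\item[(i)] If $|\omega|\le\nabla U$, then $\|h\|_2^2\le\Var_\mu(U)$.
\item[(ii)] If $|U|\le b$ and $|\omega|\le|\widehat g|\,\nabla U$ for some $g:\Omega\to\mathbb R$, then for every even integer $q\ge4$,
\[
\|h\|_q\le\sqrt2\,q\,b\,\tau^{1/q}\,\|g\|_q .
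\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h_t=P_th$, $U_t=P_tU$ and $\omega_t=e^{-tA}\omega$. Lemma~\ref{lem:hodge}(i) gives
\begin{equation}\label{eq:commute}
\nabla^*\nabla h_t=\nabla^*\omega_t,\qquad \nabla U_t=e^{-tA}\nabla U .
\end{equation}

(i) By the first identity, $\|\nabla h_t\|_Q^2=\langle\nabla h_t,\omega_t\rangle_Q$, so $\|\nabla h_t\|_Q\le\|\omega_t\|_Q$. By the second identity and positivity, $|\omega_t|\le\nabla U_t$. Therefore
\[
\|h\|_2^2=2\int_0^\infty\|\nabla h_t\|_Q^2\,dt\le2\int_0^\infty\|\nabla U_t\|_Q^2\,dt=\Var_\mu(U).
\]

(ii) Put $H_t(m)=\frac12\bigl(h_t(m^-)^q+h_t(m^+)^q\bigr)$. We have $\nabla(h_t^{q-1})=W_t\nabla h_t$, where
\[
W_t(m)=(q-1)\int_0^1\bigl((1-y)h_t(m^-)+y\,h_t(m^+)\bigr)^{q-2}dy .
\]
Since $q$ is even, Jensen's inequality gives $0\le W_t\le qH_t^{1-2/q}$. Let
\[
D(t)=-\frac1q\frac{d}{dt}\|h_t\|_q^q=\langle\nabla h_t,W_t\nabla h_t\rangle_Q .
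\]
Testing \eqref{eq:commute} against $h_t^{q-1}$ shows that $D(t)=\langle\omega_t,W_t\nabla h_t\rangle_Q$. Cauchy--Schwarz then gives $D(t)\le\langle W_t,\omega_t^2\rangle_Q$.

Because $e^{-tA}$ has nonnegative entries, H\"older's inequality gives
\[
|\omega_t|\le(\nabla U_t)^{1-2/q}\,\zeta_t^{2/q},\qquad
\zeta_t:=e^{-tA}\bigl(|\widehat g|^{q/2}\nabla U\bigr).
\]
As $h$ is centered, $\|h\|_q^q=q\int_0^\infty D(t)\,dt$. A second application of H\"older's inequality, over moves and time, yields
\begin{equation}\label{eq:I1I2}
\|h\|_q^q\le q^2I_1^{1-2/q}I_2^{2/q},\qquad
I_1=\int_0^\infty\langle H_t,(\nabla U_t)^2\rangle_Q\,dt,\quad
I_2=\int_0^\infty\|\zeta_t\|_Q^2\,dt .
\end{equation}

We first bound $I_2$. We have $0\le\nabla U\le2b$ and $|\widehat g(m)|^q\le|g(m^-)|^q+|g(m^+)|^q$. The conductances of the moves at a point $\sigma$ sum to at most $\mu(\sigma)$. So Lemma~\ref{lem:hodge}(iii) gives
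\begin{equation}\label{eq:I2}
I_2\le\frac\tau2\|\zeta_0\|_Q^2\le2\tau b^2\|g\|_q^q .
\end{equation}

To bound $I_1$, let $\Gamma_t(\sigma)=\sum_{\sigma'}K(\sigma,\sigma')(U_t(\sigma')-U_t(\sigma))^2$. Then
\[
\langle H_t,(\nabla U_t)^2\rangle_Q=\tfrac12\,\mu(h_t^q\,\Gamma_t).
\]
Fix $t_0>0$, and let $(X_r)_{0\le r\le t_0}$ be the stationary Markov process with generator $K-I$, with filtration $(\mathcal F_r)$. The processes $Z_r=h_{t_0-r}(X_r)$ and $N_r=U_{t_0-r}(X_r)$ are martingales. The predictable quadratic variation of $N$ satisfies $d\langle N\rangle_r=\Gamma_{t_0-r}(X_r)\,dr$. By stationarity,
\[
\int_0^{t_0}\mu(h_t^q\,\Gamma_t)\,dt=\E\int_0^{t_0}Z_r^q\,d\langle N\rangle_r .
\]
Since $|N|\le b$, every stopping time $\rho\le t_0$ satisfies
\[
\E\bigl[\langle N\rangle_{t_0}-\langle N\rangle_\rho\mid\mathcal F_\rho\bigr]=\E\bigl[N_{t_0}^2\mid\mathcal F_\rho\bigr]-N_\rho^2\le b^2 .
\]
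For $y>0$, take $\rho=t_0\wedge\inf\{r:Z_r^q>y\}$. Then
\[
\E\int_0^{t_0}\one\{Z_r^q>y\}\,d\langle N\rangle_r\le b^2\,\PP(\rho<t_0)\le b^2\,\PP\Bigl(\sup_rZ_r^q>y\Bigr).
\]
Integrate over $y$ and use Doob's inequality, $\E\sup_rZ_r^q\le(\frac q{q-1})^q\|h\|_q^q\le4\|h\|_q^q$. Letting $t_0\to\infty$, we get
\begin{equation}\label{eq:I1}
I_1\le2b^2\|h\|_q^q .
\end{equation}
Substituting \eqref{eq:I2} and \eqref{eq:I1} into \eqref{eq:I1I2} gives $\|h\|_q^q\le2q^2b^2\tau^{2/q}\|h\|_q^{q-2}\|g\|_q^2$, which proves (ii).
\end{proof}

Part (ii) is useful only when $U$ is uniformly small, so we will truncate $S$. The following lemma controls the cost of doing so.

\begin{lemma}\label{lem:L1}
Let $K'$ be a Markov kernel on $\Omega$, let $\cL=I-K'^*$, and let $q\ge1$. Suppose that $\|g\|_q\le\alpha\|\cL g\|_q$ for all centered $g$. Then $\|g\|_1\le12\alpha\Lambda\|\cL g\|_1$ for all centered $g$.
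\end{lemma}

\begin{proof}
The resolvent $R=(I+3\alpha\cL)^{-1}$ is a convex combination of powers of $K'^*$. It therefore preserves means and is a contraction on $L^1(\mu)$. For centered $g$,
\[
\|g\|_q\ge3\alpha\|\cL Rg\|_q-\|Rg\|_q\ge2\|Rg\|_q .
\]
Take $k=\lceil\log_2(2/\mu_*)\rceil\le2\Lambda$. Then
\[
\|R^kg\|_1\le2^{-k}\|g\|_q\le2^{-k}\mu_*^{-1}\|g\|_1\le\tfrac12\|g\|_1 .
\]
Since $I-R=3\alpha R\cL$, we conclude that
\[
\|g\|_1\le2\|g-R^kg\|_1\le2k\|g-Rg\|_1\le6k\alpha\|\cL g\|_1 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Suppose that Assumptions~\ref{ass:mono} and~\ref{ass:scale} hold, and put
\[
\ell=4+\log(\tau\Lambda/s).
\]
If $s\ell^2\le c$, then the invariant distribution of every admissible kernel satisfies
\begin{equation}\label{eq:main}
\sqrt{2\,\dKL(\widetilde\mu,\mu)}\le\sqrt{\Var_\mu(S)}+Cs^2\ell^4 .
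\end{equation}
For the Gibbs sampler of $\mu_1$, which is admissible, the left side is at least $\sqrt{\Var_\mu(S)}-Cs^2$.
\end{theorem}

\begin{proof}
Take $c\le1$, so that $s\le1/16$. The lower bound is part of Theorem~\ref{thm:static}. For the upper bound, fix an admissible $\widetilde K$ and let $f=\widetilde\mu/\mu$. Let $q$ be the smallest even integer with $q\ge\ell$. Then $4\le q\le2\ell$ and $\tau^{1/q}\le e$.

\emph{Step 1: truncation.} Put $b=8s\ell$ and $U=\max\{-b,\min\{\bar S,b\}\}$. The function $U$ is increasing. Call a move \emph{good} if $|\bar S|\le b$ at both endpoints. Let $K'$ be the admissible kernel that uses $\widetilde a_m$ at good moves and $a_m$ at the others. Its error function is $F'=F\one_{\mathrm{good}}$. On good moves $\nabla U=\nabla S$, so \eqref{eq:F} gives
\begin{equation}\label{eq:Fprime}
|F'|\le e^{2s}\nabla U\le e^{2s}\nabla S .
\end{equation}
Define the linear operator $Tg=G\nabla^*(F'\widehat g)$, whose values are centered. By \eqref{eq:density},
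\begin{equation}\label{eq:factor}
\cL:=I-K'^*=(I-K)(I-T).
\end{equation}
By \eqref{eq:Fprime} and Lemma~\ref{lem:poisson}(ii), the norm $\theta$ of $T$ on $L^q(\mu)$ satisfies
\[
\theta\le e^{2s}\sqrt2\,q\,b\,\tau^{1/q}\le Cs\ell^2 .
\]
Choose $c$ small enough that $\theta\le1/2$.

\emph{Step 2: the truncated chain.} The function $f'=\sum_{j\ge0}T^j1$ has mean one and satisfies $\cL f'=0$ by \eqref{eq:factor}. As $K'$ is irreducible, $f'$ is its invariant density. Put $h=f'-1$. Lemma~\ref{lem:poisson}(i) and \eqref{eq:Fprime} give $\|T1\|_2\le e^{2s}\sqrt{\Var_\mu(S)}$. Since $\Var_\mu(S)\le2s^2$, it follows that
\begin{equation}\label{eq:h}
\|h\|_4\le2\theta,\qquad
\|h\|_2\le\|T1\|_2+2\theta^2\le\sqrt{\Var_\mu(S)}+Cs^2\ell^4 .
\end{equation}

\emph{Step 3: removing the truncation.} A move changes $S$ by at most $2s$. So the rows of $\widetilde K$ and $K'$ agree outside the set $\cB=\{|\bar S|>b-2s\}$. By Lemma~\ref{lem:order} and the bound $\mu(e^{\pm\bar S})\ge1$,
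\begin{align*}
\widetilde\mu(\cB)&\le\mu_1(\bar S>b-2s)+\mu_{-1}(\bar S<-b+2s)\le\mu\bigl(e^{|\bar S|}\one_\cB\bigr)\\
&\le e^{-(b-2s)/(2s)}\,\mu\bigl(e^{|\bar S|/s}\bigr)\le2e^{1-4\ell}.
\end{align*}
Since $\cL(f-f')=(\widetilde K^*-K'^*)f$, this gives $\|\cL(f-f')\|_1\le2\widetilde\mu(\cB)\le Ce^{-4\ell}$.

For centered $g$, \eqref{eq:factor} gives $(I-T)g=G\cL g$. Hence $\|g\|_q\le2\tau\Lambda\|\cL g\|_q$ by \eqref{eq:green}. Lemma~\ref{lem:L1} and the definition of $\ell$ now give
\begin{equation}\label{eq:ff}
\Lambda\,\|f-f'\|_1\le C\tau\Lambda^3e^{-4\ell}\le Cs^4 .
\end{equation}

\emph{Step 4: relative entropy.} Define
\[
\Psi(y)=\begin{cases}(1-y)^2+(1-y)^3,&0\le y\le1,\\ 2(y\log y-y+1),&y\ge1 .\end{cases}
\]
For $y\le1$ we have $y\log y-y+1=\sum_{j\ge2}\frac{(1-y)^j}{j(j-1)}$. Using this, and Taylor's theorem for $y\ge1$, we get
\[
2(y\log y-y+1)\le\Psi(y)\le(y-1)^2+|y-1|^3,\qquad y\ge0 .
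\]
Both $f$ and $f'$ take values in $[0,1/\mu_*]$, and $\Psi$ is $5\Lambda$-Lipschitz on this interval. Using \eqref{eq:ff} and $\|h\|_3^3\le\|h\|_2\|h\|_4^2$, we obtain
\[
2\,\dKL(\widetilde\mu,\mu)\le\mu(\Psi(f'))+5\Lambda\|f-f'\|_1
\le\Bigl(\|h\|_2+\tfrac12\|h\|_4^2\Bigr)^2+Cs^4 .
\]
Taking square roots and applying \eqref{eq:h} proves \eqref{eq:main}.
\end{proof}

For a sequence of systems on $n$ sites with $\tau\Lambda\le n^{O(1)}$, the theorem shows that $\dKL(\widetilde\mu,\mu)\to0$ as soon as $s=o(\log^{-2}n)$, whatever the degree of the polynomial. Note also that the leading term in \eqref{eq:main} does not depend on the scan probabilities.

\begin{remark}[The lattice condition cannot be dropped]\label{rem:snake}
The $n$-dimensional cube contains induced paths of exponential length \cite{AK}. For large $n$, let $\mu$ be uniform on an induced path with $n^2$ vertices. Use the uniform scan and take $\eps_x=n^{-2}$. Assumption~\ref{ass:scale} holds with $s=3/n$. Also $\tau=O(n^5)$, so $\ell=O(\log n)$, and the right side of \eqref{eq:main} tends to zero. Now bias every move toward one end of the path by the full amount allowed in \eqref{eq:adm}. The invariant mass of the $j$th vertex is proportional to $e^{2j/n^2}$, so $\dTV(\widetilde\mu,\mu)$ stays bounded away from zero.
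\end{remark}

\section{Worked Examples}\label{sec:examples}

We return to the two Ising examples of \cite{LSZ}, which were treated there under Dobrushin's condition. Section~\ref{sec:box} finds the tolerable error on a square box at and below the critical temperature. Section~\ref{sec:image} treats subsampling in image restoration.

\subsection{The Ising Model on a Square Box}\label{sec:box}

\subsubsection{Notation}

Let $V=\{1,\dots,L\}^2$ with $L\ge3$, and let
\[
\mu(\sigma)\propto\exp\Bigl(\beta\sum_{\{x,y\}}\sigma(x)\sigma(y)\Bigr).
\]
The sum runs over the edges of $\mathbb Z^2$ that meet $V$, and $\sigma=+1$ outside $V$. This is a ferromagnetic Ising measure in which the boundary acts as a field. We use the uniform scan and a common error level $\eps_x=\eps\in(0,1]$. Thus $S=\eps M$, where $M=\sum_{x\in V}\sigma(x)$. The inverse temperature $\beta$ is fixed, constants may depend on it, and $\beta_c$ is its critical value.

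Besides the Griffiths and GHS inequalities, we use the following published results.
\begin{enumerate}
\item[(F1)] In the infinite-volume plus state, the covariance of $\sigma(x)$ and $\sigma(y)$ decays exponentially in $|x-y|$ if $\beta\ne\beta_c$. It is $O(|x-y|^{-1/4})$ if $\beta=\beta_c$. The spins have mean zero if $\beta\le\beta_c$. See \cite{MW}.
\item[(F2)] We have $\tau\le L^C$ if $\beta=\beta_c$ \cite{LS}, and $\tau\le L^{C\log L}$ if $\beta>\beta_c$ \cite{LMST}.
\item[(F3)] If $\beta=\beta_c$, then $L^{-15/8}M$ converges in law \cite{CGN1}, and the limit is not bounded above \cite[Theorem~1.2]{CGN2}.
\end{enumerate}

\subsubsection{Main Bound}

For $\beta>\beta_c$ the zero-field susceptibility is too large for Corollary~\ref{cor:ising} to give the right scale. We use the following estimate instead. It is proved in Appendix~\ref{app:plus}.

\begin{lemma}\label{lem:plus}
For each $\beta>\beta_c$ there is a constant $C$ such that, for all $L\ge3$,
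\[
\mu\Bigl(\exp\frac{|M-\mu(M)|}{CL\log^2L}\Bigr)\le2 .
\]
\end{lemma}

\begin{theorem}\label{thm:box}
Let $\beta\ge\beta_c$, and set
\[
(z,k)=\begin{cases}(\eps L^{15/8},\,2),&\beta=\beta_c,\\ (\eps L,\,6),&\beta>\beta_c .\end{cases}
\]
\begin{enumerate}
\item[(i)] If $z\log^kL\le c$, then every admissible kernel satisfies
\[
\dH^2(\widetilde\mu,\mu)\le\dKL(\widetilde\mu,\mu)\le C\bigl(z+z^2\log^{2k}L\bigr)^2 .
\]
In particular, the error tends to zero if $z=o(\log^{-k}L)$, and it is at most $Cz^2$ if $z\le c\log^{-2k}L$.
\item[(ii)] If $z\to\infty$, then the admissible kernel with $\widetilde\mu=\mu_1$ has $\dTV(\widetilde\mu,\mu)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose first that $\beta=\beta_c$. Griffiths' inequality and (F1) give $\chi\le CL^{7/4}$. By Corollary~\ref{cor:ising}, $\Var_\mu(S)\le Cz^2$ and Assumption~\ref{ass:scale} holds with $s=Cz$.

Suppose next that $\beta>\beta_c$. By the GHS inequality \cite{GHS}, covariances decrease when nonnegative fields are increased. Fixing a spin to $+1$ is a limit of such increases. So for $t\ge0$, the covariances under $\mu_t$ are at most those of the infinite-volume plus state. By (F1),
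\begin{equation}\label{eq:varM}
\Var_{\mu_t}(M)\le CL^2,\qquad t\ge0 .
\end{equation}
Thus $\Var_\mu(S)\le Cz^2$ again. By Lemma~\ref{lem:plus}, Assumption~\ref{ass:scale} holds with $s=Cz\log^2L$.

In both cases $\Lambda\le CL^2$, so (F2) gives
\[
s\ell^2\le Cz\log^kL+Cs\log^2(1/s).
\]
If $s\ge1/L$, the second term is at most a constant times the first. If $s<1/L$, its square is at most $Cs^{3/2}\le CsL^{-1/2}\le Cz$. Hence $s\ell^2\le C(z\log^kL+\sqrt z)$. For small enough $c$, Theorem~\ref{thm:main} applies and gives the claim.

(ii) Let $\beta=\beta_c$, and write $Y=L^{-15/8}M$, so that $\mu_1\propto e^{zY}\mu$. For each fixed $y$, (F3) gives
\[
\mu_1(Y\le y)\le\frac{e^{-z}}{\mu(Y>y+1)}\longrightarrow0 .
\]
Since $Y$ is tight under $\mu$, the claim follows.

Let $\beta>\beta_c$. For $0\le t\le1$, the spins are positively correlated under $\mu_t$, and each has variance at least $c$. Therefore
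\[
\mu_1(M)-\mu(M)=\eps\int_0^1\Var_{\mu_t}(M)\,dt\ge c\,\eps L^2=c\,zL .
\]
The claim follows from \eqref{eq:varM} and Chebyshev's inequality.
\end{proof}

\subsubsection{Comparison to Earlier Bounds}

To make the comparison fair, we first sharpen \eqref{eq:LSZ} so that it involves only the relaxation time. The next proposition needs neither monotonicity nor binary spins. It is proved in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
Let $\mu$ be a distribution on a finite product space, with support $\Omega$. Let $K$ pick a block $B$ with probability $p_B$ and resample it from the conditional law $\mu_B^\sigma$ given $\sigma_{B^c}$. Suppose that $K$ is irreducible on $\Omega$, with relaxation time $\tau$. Let $\widetilde K$ use instead laws $\pi_B^\sigma\ll\mu_B^\sigma$ that depend only on $\sigma_{B^c}$. If
\[
\rho:=\tau\max_{\sigma\in\Omega}\sum_Bp_B\,d_{\chi^2}(\pi_B^\sigma,\mu_B^\sigma)<1,
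\]
then every invariant distribution $\widetilde\mu$ of $\widetilde K$ on $\Omega$ satisfies $d_{\chi^2}(\widetilde\mu,\mu)\le\rho/(1-\rho)$.
\end{proposition}

For the uniform single-site scan on $n$ spins, the Poincar\'e inequality and the usual linearization of approximate tensorization give
\[
\Var_\mu(S)\le\frac\tau n\sum_x\eps_x^2\le C_{\mathrm{AT}}\sum_x\eps_x^2 .
\]
Up to constants, these three quantities are the leading terms in Theorem~\ref{thm:main}, Proposition~\ref{prop:gap} and \eqref{eq:LSZ}.

For $\beta>\beta_c$, Bodineau and Martinelli \cite{BM} showed that, with each site updated at rate one, the inverse spectral gap is at least $L$ and the log-Sobolev constant is at least $L^2$, up to logarithmic factors. The first bound means $\tau\gtrsim L^3$. The second means $C_{\mathrm{AT}}\gtrsim L^2$, because the single-site conditional probabilities are bounded below. Ignoring logarithms, the error levels that each bound can certify are as follows.
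\begin{center}
\begin{tabular}{ll}
Bound & Error level $\eps$ for $\beta>\beta_c$\\ \hline
Entropy factorization \cite{LSZ} & at most $L^{-2}$\\
Relaxation time (Proposition~\ref{prop:gap}) & at most $L^{-3/2}$\\
Theorem~\ref{thm:box} & $L^{-1}$, which is optimal
\end{tabular}
\end{center}
The first two rows rest on lower bounds for $C_{\mathrm{AT}}$ and $\tau$, so better mixing estimates cannot improve them. At $\beta_c$, Proposition~\ref{prop:gap} would match Theorem~\ref{thm:box} only if $\tau\le L^{15/4+o(1)}$, whereas any polynomial bound suffices for us.

\subsection{Ising Priors for Image Observations}\label{sec:image}

In the restoration model of \cite[Section~4.2]{LSZ}, the posterior $\mu$ is a ferromagnetic Ising measure, and the data enter only through its external field. So $\chi$ depends only on the couplings of the prior. The field at pixel $x$ is estimated with a centered sub-Gaussian error of variance proxy $\vartheta_x^2$.

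Two samplers are considered there. For the augmented sampler, the stationary law $\nu$ of the image is $\mu$ with the field at $x$ shifted by at most $\vartheta_x^2/4$. The naive sampler draws a new estimate at each step. It is admissible with $\eps_x=\vartheta_x^2$, and we write $\widetilde\mu$ for its invariant distribution. These two facts are shown in the proofs of \cite[Theorems~4.2 and~4.3]{LSZ}, by arguments that do not use Dobrushin's condition.

\begin{corollary}\label{cor:image}
Let $\eta^2=\chi\sum_x\vartheta_x^4$. At every temperature and for every dataset,
\[
\dKL(\nu,\mu)\le\eta^2/4 .
\]
If $0<\eta\le1/2$ and $\eta\ell^2\le c$, where $\ell=4+\log(\tau\Lambda/(2\eta))$, then also
\[
\sqrt{2\,\dKL(\widetilde\mu,\mu)}\le\eta+C\eta^2\ell^4 .
\]
The constants $c$ and $C$ are universal.
\end{corollary}

\begin{proof}
The first bound is \eqref{eq:isingstatic} with $\eps_x=\vartheta_x^2/4$. The second follows from Corollary~\ref{cor:ising} and Theorem~\ref{thm:main} with $\eps_x=\vartheta_x^2$ and $s=2\eta$.
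\end{proof}

Suppose that a subsample of size $j$ gives $\vartheta_x^2\le v/j$ at each of $n$ pixels, as it does for the control-variate estimator of \cite{LSZ}. Then $j\gg v\sqrt{\chi n}$ is enough for the augmented sampler, and $j\gg v\sqrt{\chi n}\,\ell^2$ is enough for the naive one. As the prior becomes more strongly correlated, the sufficient subsample size grows like the square root of its susceptibility. The slowdown of the chain costs only logarithms.

\appendix

\section{The Relaxation-Time Bound}\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $f=\widetilde\mu/\mu$, and let $E_B$ denote conditional expectation under $\mu$ given $\sigma_{B^c}$. Put $r_B(\sigma)=\pi_B^\sigma(\sigma_B)/\mu_B^\sigma(\sigma_B)$. Then $E_Br_B=1$ and $E_B[(r_B-1)^2](\sigma)=d_{\chi^2}(\pi_B^\sigma,\mu_B^\sigma)$. Invariance of $\widetilde\mu$ says that $f=\sum_Bp_B\,r_B\,E_Bf$. Therefore
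\[
D:=\sum_Bp_B\|f-E_Bf\|_2^2=\mu\bigl(f\,(I-K)f\bigr)=\sum_Bp_B\,\mu\bigl((f-E_Bf)(r_B-1)E_Bf\bigr).
\]
Cauchy--Schwarz and the inequality $(E_Bf)^2\le E_B(f^2)$ give
\[
D\le\sum_Bp_B\,\mu\bigl(f^2\,E_B[(r_B-1)^2]\bigr)\le\frac\rho\tau\,\mu(f^2).
\]
Hence $\Var_\mu(f)\le\tau D\le\rho\,(1+\Var_\mu(f))$, which is the claim.
\end{proof}

\section{Concentration in the Plus Phase}\label{app:plus}

\begin{proof}[Proof of Lemma~\ref{lem:plus}]
Write $\|Y\|_\psi=\inf\{s>0:\E e^{|Y|/s}\le2\}$. This is a norm, and $\|Y-\E Y\|_\psi\le2\|Y\|_\psi$. We must show that $\|M-\E M\|_\psi\le CL\log^2L$. Distances and diameters are measured in the supremum norm.

\emph{A high-temperature representation.} We use the Edwards--Sokal coupling and planar duality \cite[Sections~1.4 and~6.1]{Gri}. Let $V^*=\{\frac12,\frac32,\dots,L+\frac12\}^2$. Its nearest-neighbor edges are dual to the edges of $\mathbb Z^2$ that meet $V$. Define $\beta^*<\beta_c$ by $\sinh(2\beta)\sinh(2\beta^*)=1$. Take the following independent objects:
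\begin{itemize}
\item a zero-field Ising configuration $\sigma^*$ on $V^*$, with free boundary and inverse temperature $\beta^*$;
\item for each dual edge, a sign that equals $+1$ with probability $1-e^{-2\beta^*}$;
\item for each site of $V$, a fair sign.
\end{itemize}
Declare a dual edge open if its sign is $+1$ and $\sigma^*$ agrees at its endpoints. The open dual edges then have the free random-cluster law. Declare a primal edge open if its dual edge is closed. The open primal edges then have the wired random-cluster law at $\beta$. Set $\sigma(x)=+1$ if the open cluster of $x$ leaves $V$. Otherwise let $\sigma(x)$ be the fair sign at the lexicographically first site of that cluster. Then $\sigma$ has law $\mu$.

For an integer $r\ge1$, set $\sigma_r(x)=\sigma(x)$ if the cluster of $x$ lies in $V\cap(x+[-r,r]^2)$, and $\sigma_r(x)=+1$ otherwise. Let $M_r=\sum_{x\in V}\sigma_r(x)$.

\emph{Small clusters.} The spins $\sigma^*$ and the independent signs together form a ferromagnetic Ising measure on at most $CL^2$ variables, in which the signs are isolated vertices. Its zero-field susceptibility is bounded uniformly in $L$, by Griffiths' inequality and (F1) at $\beta^*$. The value $\sigma_r(x)$ depends only on the variables within distance $r+2$ of $x$. So changing one variable changes $M_r$ by at most $Cr^2$. The first bound in \eqref{eq:isingstatic} gives $\E e^{t(M_r-\E M_r)}\le\exp(Ct^2r^4L^2)$ for all $t$. Hence
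\begin{equation}\label{eq:small}
\|M_r-\E M_r\|_\psi\le Cr^2L .
\end{equation}

\emph{Large clusters.} If $\sigma_r(x)\ne\sigma(x)$, then the cluster of $x$ stays inside $V$ and has diameter greater than $r$. It is therefore surrounded by an open dual circuit of diameter greater than $r$. A dual cluster of diameter $d$ surrounds at most $d^2\le Ld$ sites. Thus
\[
|M-M_r|\le2LY,\qquad Y=\sum_id_i\one\{d_i>r\},
\]
where $d_1,d_2,\dots$ are the diameters of the dual clusters.

Reveal these clusters one at a time, always starting from the first unrevealed vertex of $V^*$. Given the clusters already revealed, the remaining configuration has the free random-cluster law on the remaining induced subgraph. Its connection probabilities are Ising correlations on that subgraph. By Griffiths' inequality and (F1), they decay exponentially, uniformly in the subgraph. A cluster of diameter at least $j$ reaches distance $j/2$ from its starting vertex. So there is $c_0>0$ such that
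\[
\PP(d_i\ge j\mid\text{earlier clusters})\le Ce^{-2c_0j},\qquad j\ge1 .
\]
It follows that
\[
\E\bigl[e^{c_0d_i\one\{d_i>r\}}\mid\text{earlier clusters}\bigr]\le1+Ce^{-c_0r}.
\]
There are at most $(L+1)^2$ dual clusters. Choosing $r=\lceil C_1\log L\rceil$ with $C_1$ large, we get
\[
\E e^{c_0Y}\le\bigl(1+Ce^{-c_0r}\bigr)^{(L+1)^2}\le2 .
\]
Hence $\|M-M_r\|_\psi\le2L/c_0$. Combining this with \eqref{eq:small} proves the lemma.
\end{proof}

\end{document}
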